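# On the Evaluation Depth at Which Risk-Sensitive Modified Policy Iteration Converges Without the Aperiodicity Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified policy iteration (MPI) converges in finite risk-sensitive exponential cost MDPs once an aperiodicity transformation has placed a self-loop at every state. We ask whether the transformation is still needed when every policy is already irreducible and aperiodic. Value iteration and policy iteration then converge without it. For MPI, the answer depends on the evaluation depth and the number of states $n$. We prove geometric convergence whenever evaluations of depth at least $n$ recur with bounded gaps. This threshold is exact: for every $n\ge3$, there is an MDP on which alternating the depths $1$ and $n-1$ never produces an optimal policy. A constant depth $m$ always works for $m\ge n-1$, but it can fail for every $2\le m\le n-O(\log n)$, and for $m=n-3$ for infinitely many $n$. If deep evaluations are only required to occur infinitely often, the threshold becomes $n^2-\Theta(n)$. None of the counterexamples depends on tie-breaking.

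## 1. Introduction

Modified policy iteration alternates between choosing a greedy policy and applying that policy's Bellman operator $m_k$ times. We call $m_k$ the *depth* of iteration $k$. Depth one gives value iteration, and infinite depth gives policy iteration.

Murthy, Moharrami and Srikant (2023) prove that MPI converges geometrically in risk-sensitive MDPs in which every policy is irreducible. Their algorithm first replaces the matrix $M_f$ of each policy by $\kappa I+(1-\kappa)M_f$, a step that they describe as essential. The step has a cost. Lowering all costs by the same amount leaves the control problem unchanged, yet it moves the transformed matrices towards a multiple of the identity. Thus $\kappa$ has to be tuned to the problem.

For periodic chains, some such device is clearly needed. We determine how far their theorem survives without it when the model has no periodicity to remove. The difficulty is that MPI multiplies matrices of different policies, and switching between aperiodic policies can sustain an oscillation. Wielandt's bound rules this out at depth $(n-1)^2+1$. We show that depth $n$ already does so if it is used regularly, and that depth $n-1$ does not.

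#### Main Contributions:

- We prove that $2n$ evaluations of depth at least $n$ make the product of the policy matrices positive, regardless of the policies and of the iterations in between. This gives geometric convergence with $\kappa=0$.
- We construct a three-action MDP showing that the depth $n$ is optimal. On this MDP, even value iteration with one extra evaluation step every $n-1$ iterations never finds an optimal policy.
- We locate the threshold for constant depths up to an additive constant, and the threshold for occasional deep evaluations up to lower-order terms.

#### Paper Outline:

- Section 2 reviews earlier work.
- Section 3 sets out the model, the assumption and the algorithm.
- Section 4 states the results and explains the ideas behind them.
- Section 5 contains the proofs.
- Section 6 lists what remains open.

## 2. Prior Work

### 2.1 Risk Sensitive MDPs

Howard and Matheson (1972) introduced the exponential cost criterion and its policy iteration algorithm. Value iteration was studied by Bielecki, Hernández-Hernández and Pliska (1999), and by Cavazos-Cadena and Montes-de-Oca (2003), who gave the multiplicative aperiodicity transformation. More recent work treats damped value iteration for entropy games (Akian et al. 2023) and Jacobi-like variants of relative value iteration (Anugu, Pang and Sassone 2026). These value iteration schemes do not perform partial evaluation. The convergence theorem closest to ours is that of Murthy et al. (2023), whose source of contraction relies on the added self-loops.

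### 2.2 Modified Policy Iteration in Risk Neutral MDPs

In discounted problems, MPI needs no aperiodicity condition (Puterman and Shin 1978). For the average cost criterion, van der Wal (1980) proves convergence when every transition matrix has a positive diagonal. He also shows by example that the method can cycle when this condition is dropped, so the possibility of cycling is his observation. To our knowledge, the depth needed to exclude it has not been determined under either criterion.

We use two classical results.

- **Wielandt (1950).** If an $n\times n$ nonnegative matrix is irreducible and aperiodic, then its power $(n-1)^2+1$ is entrywise positive.
- **Fine and Wilf (1965).** Two sequences with periods $p$ and $p'$ that agree on $p+p'-\gcd(p,p')$ consecutive integers are identical.

## 3. Preliminaries

### 3.1 Risk-Sensitive Markov Decision Process

The state space $\mathcal S$ has $n\ge2$ elements, and each state has a finite set of actions. Fix a risk factor $\alpha>0$. For a deterministic stationary policy $f$, let
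$$M_f(i,j)=e^{\alpha c(i,f(i))}\,\mathbb P(j\mid i,f(i)).$$
The risk-sensitive average cost of $f$ is $\ln\lambda_f$, where $\lambda_f$ is the Perron root of $M_f$. Write $\lambda^*=\min_f\lambda_f$, and let $\mathsf Tx=\min_fM_fx$, with the minimum taken row by row. We say that $f$ has an *edge* $i\to j$ if $M_f(i,j)>0$.

### 3.2 Assumptions

**Assumption 1.** Every deterministic stationary policy induces an irreducible and aperiodic Markov chain.

Under this assumption, the optimality equation $\mathsf Tx^*=\lambda^*x^*$ has a positive solution (Howard and Matheson 1972). In particular,
$$M_fx^*\ge\lambda^*x^*\qquad\text{for every }f. \tag{1}$$

### 3.3 Algorithm

**Algorithm 1 (MPI without the transformation).** The input is a positive vector $x_0$ and depths $m_k\ge1$. For $k=0,1,\dots$:

1. *Policy improvement.* Choose any $f_{k+1}$ with $M_{f_{k+1}}x_k=\mathsf Tx_k$.
2. *Partial policy evaluation.* Set $x_{k+1}=M_{f_{k+1}}^{m_k}x_k$.

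We omit normalization, since it affects neither the policies nor the quantities
$$u_k=\max_i\frac{(\mathsf Tx_k)(i)}{x_k(i)},\qquad \ell_k=\min_i\frac{(\mathsf Tx_k)(i)}{x_k(i)}.$$
The Collatz–Wielandt inequalities give
$$\ell_k\le\lambda^*\le\lambda_{f_{k+1}}\le u_k. \tag{2}$$

We say that MPI *converges* if $u_k\to\lambda^*$. By (2), $f_k$ is then optimal for all large $k$. We say that a schedule of depths *fails* on an MDP if, starting from $x_0=\mathbf 1$, the greedy policy is unique at every iteration and is never optimal.

## 4. Results

Let $N=(n-1)^2+1$. Let $\mu$ be the smallest positive entry of any $M_f$, and put $q=(\mu/u_0)^n$.

**Theorem 1.** *Suppose that Assumption 1 holds and $x_0>0$.*

*(a) Suppose that every $L$ consecutive iterations include one of depth at least $n$. Then, with $K=2nL$ and $\gamma=q^{KN}$,*
$$u_{k+K}-\lambda^*\le(1-\gamma)(u_k-\lambda^*)\qquad\text{for all }k. \tag{3}$$

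*(b) If every depth is at least $n-1$, then (3) holds with $K=2n(n+1)$ and $\gamma=q^{KN}$.*

*(c) If $m_k\ge N$ infinitely often, then MPI converges.*

Part (c) is a routine consequence of Wielandt's bound, and we include it for comparison. The next two theorems show how little room there is to improve any of the three parts. They hold for every $\alpha>0$.

**Theorem 2.** *For every $n\ge3$, there is an $n$-state MDP satisfying Assumption 1, with three actions at one state and one action elsewhere, that has the following properties.*

*(a) Every schedule that repeats a list $(m_0,\dots,m_r)$ with $r\ge1$, $m_r\ge2$ and $m_0+\dots+m_r=n$ fails. Examples are $(1,n-1)$ and $(1,\dots,1,2)$.*

*(b) If $n\ge4$, then some schedule that uses depth $n^2-3n+1$ infinitely often fails.*

**Theorem 3.** *Let $3\le p<m$, with $\gcd(p,m)=1$ and $m\not\equiv1\pmod p$. Then the constant depth $m$ fails on an MDP that has $m+p$ states and satisfies Assumption 1.*

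**Corollary 4.** *There is an absolute constant $c_0$ such that each constant depth $m$ with $2\le m\le n-c_0\log n$ fails on some $n$-state MDP satisfying Assumption 1. For $n\ge5$, so does the depth $m\in\{n-5,n-4,n-3\}$ with $m\equiv2\pmod 3$.*

The table summarizes these results. Convergence at constant depth one is classical, and a short proof appears in Section 5.1.

| Schedule | Always converges | Can fail |
|---|---|---|
| Depth $\ge d$ recurs with bounded gaps | $d=n$ | $d=n-1$ |
| Constant depth $d$ | $d=1$ and $d\ge n-1$ | all $2\le d\le n-c_0\log n$, and some $d\ge n-5$ |
| Depth $\ge d$ infinitely often | $d=n^2-2n+2$ | $d=n^2-3n+1$ |

### 4.1 Key Ideas and Proof Outline

With self-loops, the support of a column of a matrix product can only grow. Without them it can shrink, so we need a different measure of progress.

**Step 1: Reducing convergence to positivity.** A positive product of boundedly many consecutive policy matrices contracts $u_k-\lambda^*$. This step follows van der Wal (1980) and Murthy et al. (2023).

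**Step 2: Finding a structure common to all policies.** Irreducibility forces every state to have a predecessor that reaches it under every action. The resulting edges contain cycles shared by all policies. The part of the support lying on these cycles cannot shrink, and while it does not grow, it rotates.

**Step 3: Showing that a deep evaluation forces growth.** Each rotating pattern is a periodic sequence. The cycles are disjoint, so any two of their lengths sum to at most $n$. A one-sided Fine–Wilf theorem then compares the patterns in linear time, and aperiodicity forces them all to be constant.

**Step 4: A counterexample at depth $n-1$.** On a ring, one action averages a value with its right neighbor and another averages it with its left neighbor. A single jump circulates around the ring, and MPI switches actions so that the jump is never averaged out.

**Step 5: A counterexample at constant depth.** We couple rings of coprime lengths $m$ and $p$. Each iteration shifts their relative phase, and policy improvement rewires the coupling so as to undo the shift.

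## 5. Proofs

A *step* is one matrix-vector multiplication. Let $H_t$ be the matrix used at step $t$, and set $X_0=x_0$ and $X_{t+1}=H_tX_t$.

### 5.1 Step 1: Reducing convergence to positivity

**Lemma 1.** *The sequence $u_k$ is nonincreasing. If the product of the first $R$ matrices used in iterations $k,\dots,l-1$ is positive, then*
$$u_l-\lambda^*\le(1-q^R)(u_k-\lambda^*).$$

*Proof.* Define
$$r_t(i)=\frac{X_{t+1}(i)}{X_t(i)},\qquad Q_t(i,j)=\frac{H_t(i,j)X_t(j)}{X_{t+1}(i)}.$$
The matrix $Q_t$ is stochastic. Either $H_{t+1}=H_t$, or $H_{t+1}$ is greedy for $X_{t+1}$. In both cases $X_{t+2}\le H_tX_{t+1}$, which says that $r_{t+1}\le Q_tr_t$. Hence $\max_i r_t(i)$ is nonincreasing. At the start of iteration $k$, the largest and smallest entries of $r_t$ are $u_k$ and $\ell_k$. This proves the first claim.

We also have $H_tX_t\le u_0X_t$, so $X_t(j)\le(u_0/\mu)X_t(i)$ along every edge $i\to j$ of $H_t$. Since $u_0\ge\lambda^*\ge\mu$, irreducibility bounds the ratio of any two entries of $X_t$ by $(u_0/\mu)^{n-1}$. Thus every positive entry of $Q_t$ is at least $q$.

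The product of the $R$ corresponding matrices $Q_t$ therefore has all entries at least $q^R$. It follows that $u_l\le q^R\ell_k+(1-q^R)u_k$, and (2) completes the proof. ∎

*Remark (depth one).* Scale the matrices so that $\lambda^*=1$. Let $f$ be opt§imal, with left Perron vector $\pi$. The vectors $e_t=M_fX_t-X_{t+1}$ are nonnegative, and $\sum_t\pi^\top e_t\le\pi^\top X_0$. Since $M_f^t$ converges, so does
$$X_t=M_f^tX_0-\sum_{s<t}M_f^{t-1-s}e_s.$$
The limit is positive by (1), so $u_k\to\lambda^*$.

### 5.2 Step 2: Finding a structure common to all policies

**Lemma 2.** *For every state $j$, there is a state $\sigma(j)\ne j$ such that $\sigma(j)\to j$ is an edge of every policy.*

*Proof.* Otherwise, each state other than $j$ has an action that avoids $j$. A policy using these actions is not irreducible. ∎

Let $\mathcal C$ be the union of the cycles of the map $\sigma$. Then $\sigma$ permutes $\mathcal C$, and $\sigma^{n-1}(\mathcal S)=\mathcal C$.

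Fix a nonempty set $F_0$, and let $F_{t+1}$ consist of the states with an edge of $H_t$ into $F_t$. When $F_0=\{j\}$, the set $F_t$ is the support of column $j$ of $H_{t-1}\cdots H_0$. Once $F_t$ equals $\mathcal S$, it remains so. Define
$$\Phi_t=|F_t\cap\mathcal C|+|\sigma^n(F_t)|\in\{1,\dots,2n\}.$$
By Lemma 2, $\sigma(F_t)\subseteq F_{t+1}$. Since $\sigma$ is injective on $\mathcal C$, both terms of $\Phi_t$ are nondecreasing.

Suppose that $\Phi_t$ is constant on an interval of length $T\ge n-1$, and shift time so that this interval is $[0,T]$. Let $E=\sigma^n(F_0)\subseteq\mathcal C$. Define the *word* of state $i$ by
$$w_i(t)=\mathbf 1\{\sigma^n(i)\in\sigma^t(E)\},\qquad t\in\mathbb Z,$$
where $\sigma^t$ denotes a power of the permutation of $\mathcal C$.

Let $\mathcal C(i)$ be the cycle containing $\sigma^n(i)$. The word $w_i$ has period $|\mathcal C(i)|$, and it is a translate of the word of each state on $\mathcal C(i)$. Call $i$ *exact at time $t$* if $i\in F_t\iff w_i(t)=1$.

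**Lemma 3.** *For $0\le t\le T$, membership $i\in F_t$ implies $w_i(t)=1$. Moreover, every state of $\mathcal C$ is exact at all these times.*

*Proof.* Since $|\sigma^n(F_t)|$ is constant, we have $\sigma^n(F_t)=\sigma^t(E)$. This gives the first claim.

As $T\ge n-1$, the set $\sigma^T(F_0)$ has $|E|$ elements and lies in $F_T\cap\mathcal C$. Because $|F_t\cap\mathcal C|$ is constant, it is at least $|E|$ throughout the interval. Only $|E|$ states of $\mathcal C$ have $w_i(t)=1$, so the second claim follows from the first. ∎

### 5.3 Step 3: Showing that a deep evaluation forces growth

**Lemma 4.** *Let $w$ and $w'$ have periods $p$ and $p'$, and suppose that the mean of $w'$ is at most that of $w$. If $w'\ge w$ on $p+p'-1$ consecutive integers, then $w'=w$. When $p'=p$, an interval of $p$ integers suffices.*

*Proof.* Let the interval start at $t_0$. The sum
$$\sum_{a=0}^{p-1}\sum_{b=0}^{p'-1}(w'-w)(t_0+a+b)$$
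equals $pp'$ times the difference of the means, so it is at most zero. Its terms are nonnegative, so $w'=w$ on the interval, and the Fine–Wilf theorem applies. When $p'=p$, sum over one period instead. ∎

We remain in the setting of Lemma 3. Choose a cycle $\mathcal C_0$ whose words have the largest mean. Let $p$ be its length, and let $w$ be one of its words. Since $E\neq\emptyset$, the word $w$ is not identically zero. Call an edge $i\to j$ *consistent* if $w_i(t+1)=w_j(t)$ for all $t\in\mathbb Z$.

**Lemma 5.** *Suppose that a policy $f$ is used at steps $0,\dots,m-1$, where $n-1\le m\le T$. Let $h(i)\le n-p$ be the length of a shortest path from $i$ to $\mathcal C_0$ along edges of $f$. Then, for every state $i$:*

1. *$w_i$ is a translate of $w$;*
2. *$i$ is exact at times $h(i),\dots,m$;*
3. *if $i\notin\mathcal C_0$, then $f$ has a consistent edge leaving $i$.*

*Proof.* We use induction on $h(i)$. The case $h(i)=0$ follows from Lemma 3. Suppose that $h(i)=h+1$, and take an edge $i\to j$ with $h(j)=h$. For $h\le t<m$,
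$$w_j(t)=1\ \Longrightarrow\ j\in F_t\ \Longrightarrow\ i\in F_{t+1}\ \Longrightarrow\ w_i(t+1)=1. \tag{4}$$
Thus $w_i(t+1)\ge w_j(t)$ on $m-h$ consecutive integers. There are two cases.

- Suppose that $\mathcal C(i)$ contains a state at distance at most $h$ from $\mathcal C_0$. By induction, $w_i$ is a translate of $w$, so it has period $p$. Also $m-h\ge p$, because $h+1\le n-p$.
- Otherwise, $\mathcal C(i)$ is disjoint from the states at distance at most $h$, of which there are at least $p+h$. Hence $m-h\ge p+|\mathcal C(i)|-1$.

The word $w_j$ has the largest mean, so in both cases Lemma 4 shows that $i\to j$ is consistent. This proves claims 1 and 3. It also makes the implications in (4) equivalences, which proves claim 2. ∎

**Lemma 6.** *Suppose that $\Phi_t$ is constant during one iteration of depth at least $n$, or during $n+1$ consecutive iterations of depth $n-1$. Then $F_t=\mathcal S$ at the end of that interval.*

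*Proof.* By Lemma 5, all words are translates of $w$. It suffices to find a policy whose edges are all consistent. Indeed, the length of each of its cycles is then a period of $w$. Aperiodicity forces $w\equiv1$, and Lemma 5 gives $F_t=\mathcal S$ at the end of the first iteration.

For an iteration of depth $m\ge n$, take the policy that it uses. For each edge $i\to j$, the implications (4) hold at $m-h(j)\ge p$ consecutive times. By Lemma 4, the edge is consistent.

Now consider $n+1$ iterations of depth $n-1$. Lemma 5 applies to each of them after a shift of time. All states are exact at the end of the first iteration. They remain exact at every later step, by Lemma 3 on $\mathcal C_0$ and by the consistent edges of Lemma 5 elsewhere. In each of the last $n$ iterations, therefore, (4) holds at $n-1$ consecutive times for every edge in use.

If $p\le n-1$, all these edges are consistent. If $p=n$, each of these iterations omits one residue $t$ modulo $n$, and every residue is omitted once. For each state $i$, choose an iteration whose omitted residue satisfies $w_i(t+1)=1$. Every edge $i\to j$ used in that iteration satisfies $w_i(\cdot+1)\ge w_j$ over a full period, so it is consistent. Combining the actions chosen in this way gives the required policy. ∎

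*Proof of Theorem 1.* By Wielandt's bound and Lemma 1, an iteration of depth at least $N$ multiplies $u_k-\lambda^*$ by at most $1-q^N$. This proves (c). It also proves (3) for any window of $K$ iterations that contains such an iteration.

Any other window has at most $KN$ steps. Start the sets $F_t$ from a singleton at the beginning of the window. The potential $\Phi_t$ increases at most $2n-1$ times.

In case (a), the window contains at least $2n$ iterations of depth at least $n$, and $\Phi_t$ is constant during one of them. In case (b), divide the window into $2n$ groups of $n+1$ iterations. Then $\Phi_t$ is constant on some group, and this group either contains a depth of at least $n$ or has all depths equal to $n-1$.

In either case, Lemma 6 shows that $F_t$ reaches $\mathcal S$. The singleton was arbitrary, so the matrix product over the window is positive. Lemma 1 now gives (3). ∎

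### 5.4 Step 4: A counterexample at depth $n-1$

Three observations simplify both constructions.

- **Actions as rows.** Any nonzero nonnegative row $r$ defines an action, with cost $\alpha^{-1}\ln\|r\|_1$ and transition law $r/\|r\|_1$. We write $\mathbf e_j$ for the unit row at state $j$.
- **Initial vector.** We may start from any $x_0>0$. With $\Delta=\operatorname{diag}(x_0)$, the matrices $\Delta^{-1}M_f\Delta$ define an MDP with the same edges and Perron roots. Its run from $\mathbf 1$ makes the same choices as the original run from $x_0$.
- **Adding states.** A state with a single action can be duplicated by copying its row and initial value, and splitting its column equally between the two copies. This preserves Assumption 1, the Perron roots and the greedy choices.

*Proof of Theorem 2.* Each state $i\in\{2,\dots,n\}$ has the single action $\mathbf e_{i-1}$. State $1$ has the actions
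$$\mathsf a=\tfrac14\mathbf e_n+\tfrac14\mathbf e_{n-1},\qquad \mathsf b=\tfrac14\mathbf e_n+\tfrac12\mathbf e_1,\qquad \mathsf c=\eta\,\mathbf e_n+\tfrac12\mathbf e_{n-1},$$
where $\eta>0$ is small. Every policy has a cycle through all $n$ states and a cycle of length $n-1$ or $1$, so Assumption 1 holds.

The Perron root of the policy using row $r$ at state $1$ solves $\sum_jr_j\lambda^{-j}=1$. At $\lambda_0=2^{-1/(n-1)}$, the left side exceeds $1$ for both $\mathsf a$ and $\mathsf b$, so their roots exceed $\lambda_0$. The root of $\mathsf c$ tends to $\lambda_0$ as $\eta\to0$. Fix $\eta$ so that $\mathsf c$ is the only optimal action.

Write $X_t=(y_{t-1},\dots,y_{t-n})$, so that step $t$ computes $y_t$. We call $t\bmod n$ the *phase* of the step. For $0\le i<n$, let $v_i=2^jy_{jn+i}$, where $jn+i$ is the most recent index congruent to $i$ modulo $n$. A step at phase $i$ changes only $v_i$, and the three actions replace it by
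$$\mathsf a:\ \frac{v_i+v_{i+1}}2,\qquad \mathsf b:\ \frac{v_i+v_{i-1}}2,\qquad \mathsf c:\ 2\eta v_i+v_{i+1}. \tag{5}$$
Here $v_n=v_0/2$ and $v_{-1}=2v_{n-1}$. The greedy action is the one with the smallest value in (5). We start from
$$0<v_0<v_1<\dots<v_{n-1}<(1+2^{-n})v_0. \tag{6}$$

**Part (a).** Suppose that $0<v_0<\dots<v_{n-1}$. By (5), the unique greedy action is $\mathsf a$ at phase $0$, and it is $\mathsf b$ at phases $1,\dots,n-2$.

Under the given schedule, each period begins at phase $0$. Its other improvements occur at phases in $\{1,\dots,n-2\}$, and there is at least one of them. Hence $\mathsf a$ is never applied at phase $n-1$, and $\mathsf b$ is never applied at phase $0$. Every step therefore replaces one of $v_0,\dots,v_{n-1}$ by its average with a neighbor in this list, which preserves the strict ordering. By induction, $\mathsf c$ is never chosen.

**Part (b).** A *short round* consists of the depths $(1,n-1)$, and a *long round* consists of the depths $(n(n-3)+1,\,n-1)$. We show that, starting from (6), one long round followed by enough short rounds restores (6), with the unique greedy choices $\mathsf a,\mathsf b$ in every round. Repeating this defines the schedule.

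Scale so that $v_0=1$. The long round first selects $\mathsf a$ and makes $n-3$ full sweeps through the phases. If $v_0<\dots<v_r$ before a sweep, then $v_0<\dots<v_{r-1}$ after it. Thus $v_0<v_1<v_2$ after these sweeps, and $v_0\ge1$ throughout.

In particular $v_n\ge\frac12$, so no $v_i$ falls below $\frac12$, and each sweep at worst halves $v_i-\frac12$. The largest value does not increase. After the sweeps, $\min_iv_i\ge\frac12+2^{2-n}$, and so
$$v_0<v_1<v_2,\qquad \max_{0\le i<n}v_i<2\min_{0\le i<n}v_i. \tag{7}$$

Under (7), the unique greedy action is $\mathsf a$ at phase $0$ and $\mathsf b$ at phase $1$. Applying $\mathsf a$ at phase $0$, or $\mathsf b$ at any other phase, preserves (7) and does not lower the minimum. This accounts for the rest of the long round and for all the short rounds that follow.

Let $d_i(j)$ be $2^j(v_{i+1}-v_i)$ after $j$ short rounds. By (5),
$$d_0(j+1)=\tfrac12d_0(j),\qquad d_i(j+1)=d_i(j)+\tfrac12d_{i-1}(j+1)\quad(1\le i\le n-2).$$
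Since $d_0(0)$ and $d_1(0)$ are positive, $d_1$ is positive and increasing. By induction on $i$, each $d_i$ with $i\ge2$ tends to $+\infty$, and all the $d_i$ grow at most polynomially. The differences $v_{i+1}-v_i$ are therefore eventually positive, and they tend to zero. This restores (6). ∎

### 5.5 Step 5: A counterexample at constant depth

We now prove Theorem 3. Let $g=m\bmod p$, so that $2\le g\le p-1$. Indices $r$ and $s$ are read modulo $p$, with representatives $0,\dots,p-1$. We order them according to the list
$$g,\ 2g,\ \dots,\ pg\equiv0. \tag{8}$$
Each $s\ne g$ comes immediately after $s-g$ in this list. The proof has four parts: a family of affine functions that will govern the greedy choices, the MDP, the effect of one iteration, and the verification of the greedy choices.

**A family of affine functions.** Put $D=p^22^p$ and $\tau=1/(2D)$. Define
$$\delta_0=0,\qquad \delta_s=\tfrac12-s\tau^p\quad(1\le s<g),\qquad \delta_s=\tau^s\quad(g\le s<p).$$
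Then $\tau^s\le\delta_s\le\frac12$ for $1\le s<p$.

Set $Y_g=1$, and $Y_{s+g}=(1-\delta_s)Y_s$ for $s\ne0$. These numbers decrease strictly along (8) and are at least $2^{1-p}$. Define $\omega_s>0$ by
$$\omega_{jg}(1-\delta_{jg})Y_{jg}=p+1-j,\qquad j=1,\dots,p.$$
Let $\Omega_0=0$ and $\Omega_s=\omega_1+\dots+\omega_s$, so that $\Omega_s\le D$. Put $R_s=\Omega_s\delta_s$, and let $\bar R>0$ be the mean of the $p$ numbers $R_s$. Define $\Gamma_s$ by
$$\Gamma_1=0,\qquad \Gamma_{s+1-g}-\Gamma_{s+1}=R_s-\bar R. \tag{9}$$
This system is solvable because $\gcd(g,p)=1$ and the right sides sum to zero. Taking $s=0$ gives $\Gamma_{1-g}=-\bar R$. Finally, let
$$\psi_s(\xi)=\Gamma_s-\Gamma_{s+1}-\omega_s+\omega_s(1-\delta_s)Y_s\,\xi.$$

**Lemma 7.** *For $r\ne1$, the unique minimizer of $s\mapsto\psi_s(1/Y_r)$ is $s=r$. For $r=1$, the minimizers are $s=1$ and $s=1-g$.*

*Proof.* Fix $s\ne g$. The function $\psi_{s-g}-\psi_s$ has slope $1$. By (9), its value at $1/Y_s$ is
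$$J_s=R_{s-1}-R_s+\omega_s\delta_s=\Omega_{s-1}(\delta_{s-1}-\delta_s).$$
Hence $J_1=0$, and $J_s>0$ for $s\ne1$. We also have $J_s<\delta_{s-g}$:

- For $1\le s<g$, we have $J_s\le D\tau^p<\tau^{p-1}\le\delta_{s-g}$.
- For $g<s\le p$, where $s=p$ stands for $0$, we have $J_s\le D\tau^{s-1}<\tau^{s-2}\le\delta_{s-g}$. This uses $g\ge2$.

Since $1/Y_s-1/Y_{s-g}=\delta_{s-g}/Y_s\ge\delta_{s-g}$, the function $\psi_{s-g}-\psi_s$ is negative at $1/Y_{s-g}$.

The points $1/Y_r$ increase along (8). Thus $\psi_{s-g}-\psi_s$ is negative at $1/Y_r$ when $r$ precedes $s$. It is positive otherwise, except that it vanishes when $r=s=1$. Consequently, $\psi_s(1/Y_r)$ decreases along (8) until $s=r$ and increases afterwards, with only the stated tie. ∎

**The MDP.** For small $\varepsilon>0$, put
$$G_s=1+\varepsilon\Gamma_s,\qquad a_s=\frac{G_s-\varepsilon\omega_s}{G_{s+1}},\qquad \theta=G_{1-g}<1,\qquad \rho=\frac{a_0}{G_0}\in(0,1).$$
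The states are $b_1,\dots,b_m$ and $z_0,\dots,z_{p-1}$. Their actions are listed below.

| State | Action | Row |
|---|---|---|
| $b_l$, $l\ge2$ | only action | $\mathbf e_{b_{l-1}}$ |
| $b_1$ | $s=0,\dots,p-1$ | $\rho\,\mathbf e_{z_s}+(1-\rho)\theta\,\mathbf e_{b_m}$ |
| $z_r$ | $0$ | $a_0\,\mathbf e_{z_{r+1}}+\varepsilon\omega_0\theta\,\mathbf e_{b_m}$ |
| $z_r$ | $s=1,\dots,p-1$ | $a_s\,\mathbf e_{z_{r+1}}+\varepsilon\omega_s\,\mathbf e_{b_{p-s}}$ |

Every policy contains the two rings, whose lengths are coprime, and has edges between them in both directions. Assumption 1 therefore holds.

Let $f$ use action $1$ at $b_1$ and action $s$ at $z_s$. Rotating the states $z_r$ is a symmetry of the MDP. We will show that every policy chosen by MPI is a rotation of $f$.

**One iteration of $f$.** Write $X_t(b_l)=y_{t-l}$. Under $f$,
$$y_t=\rho X_t(z_1)+(1-\rho)\theta y_{t-m},\qquad X_{t+1}(z_0)=G_0y_t.$$
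Since $a_sG_{s+1}+\varepsilon\omega_s=G_s$, downward induction on $s$ gives
$$X_t(z_{s+1})=G_{s+1}\,y_{t-p+s}\qquad(0\le s<p,\ t\ge p-s). \tag{10}$$
As $G_1=1$, it follows that
$$y_t=\rho y_{t-p}+(1-\rho)\theta y_{t-m}\qquad(t\ge p). \tag{11}$$

For the first $p$ steps, let $\pi_s=a_1\cdots a_s$ and $W_s=\varepsilon\sum_{j=1}^s\pi_{j-1}\omega_j$, with $\pi_0=1$ and $W_0=0$. Then $\pi_sG_{s+1}+W_s=1$, and unrolling the updates gives
$$X_s(z_1)=\pi_sX_0(z_{s+1})+W_s\,y_{s-p}\qquad(0\le s<p). \tag{12}$$

For a vector $v=(v_0,\dots,v_{m-1})$, let $\hat v_s$ be the last entry whose index is congruent to $s$ modulo $p$. Consider initial vectors of the form
$$X_0(b_l)=v_{m-l},\qquad X_0(z_{s+1})=G_{s+1-g}\,\hat v_s. \tag{13}$$
By (10) at $t=m$, the vector $X_m/\theta$ has the same form after each $z_r$ is renamed $z_{r+g}$. Its parameter is $v'_t=y_t/\theta$.

Put $A_s=\pi_sG_{s+1-g}/\theta$ and $B_s=W_s/\theta$. Since $y_{s-p}=\hat v_{s+g}$, equations (11) and (12) yield
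$$
\begin{aligned}
v'_s&=(1-\rho)v_s+\rho\,(A_s\hat v_s+B_s\hat v_{s+g}) &&(0\le s<p),\\
v'_t&=(1-\rho)v_t+\rho\,v'_{t-p} &&(p\le t<m).
\end{aligned}\tag{14}
$$

We have $A_0=1$ and $B_0=0$. For $s\ne0$, we have $W_s=\varepsilon\Omega_s+O(\varepsilon^2)$, and (9) gives
$$
\begin{aligned}
\theta(1-A_s)&=(\theta-1)+W_s-\pi_s(G_{s+1-g}-G_{s+1})\\
&=\varepsilon\,\Omega_s(1-\delta_s)+O(\varepsilon^2).
\end{aligned}
$$
Thus $A_s<1$ for small $\varepsilon$, and $(1-A_s)/B_s\to1-\delta_s$ as $\varepsilon\to0$.

Define $Y^\varepsilon_g=1$, and $Y^\varepsilon_{s+g}=Y^\varepsilon_s(1-A_s)/B_s$ for $s\ne0$. Then $Y^\varepsilon\to Y$, and $v^\circ_t=Y^\varepsilon_{t\bmod p}$ is a fixed point of (14).

For $\eta>0$, let $\mathcal V$ be the set of vectors $v$ such that:

- $v^\circ\le v\le(1+\eta)v^\circ$;
- $v_t>v^\circ_t$ whenever $t\equiv1\pmod p$;
- $v_t=v^\circ_t$ whenever $t\bmod p$ comes after $1$ in (8).

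The map (14) is linear with nonnegative coefficients, and the coefficient of $v_t$ in $v'_t$ is positive. Residue class $s\neq0$ depends only on classes $s$ and $s+g$, while class $0$ depends only on itself. Hence (14) maps $\mathcal V$ into itself.

**The greedy choices.** First take $v=v^\circ$ in (13). As $\varepsilon\to0$, we have $X_0(z_{r+1})\to Y_r$. The smallest of these limits is $Y_0$, so action $1$ is the unique greedy action at $b_1$ for small $\varepsilon$.

At $z_r$, the state of the $b$-ring read by action $s$ has a value tending to $(1-\delta_s)Y_s$. The value of action $s$ at $z_r$ is therefore
$$X_0(z_{r+1})\bigl(1+\varepsilon\,\psi_s(1/Y_r)+o(\varepsilon)\bigr).$$
By Lemma 7, we can fix $\varepsilon$ so that action $r$ is strictly better than every alternative at $z_r$, except possibly for action $1-g$ at $z_1$. By continuity, we can then fix $\eta$ so that all these strict comparisons hold throughout $\mathcal V$.

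The remaining comparison can be made exactly. At $z_1$, action $1-g$ has value
$$(a_{1-g}G_{2-g}+\varepsilon\omega_{1-g})\,\hat v_1=\theta\hat v_1,$$
while action $1$ has value $\theta(A_1\hat v_1+B_1\hat v_{1+g})$. For $v\in\mathcal V$, we have $\hat v_{1+g}=Y^\varepsilon_{1+g}$. The first value therefore exceeds the second by
$$\theta(1-A_1)(\hat v_1-Y^\varepsilon_1)>0.$$
So $f$ is the unique greedy policy for every $v\in\mathcal V$. By induction, MPI started from such a vector only ever chooses rotations of $f$.

It remains to show that $f$ is suboptimal. The vectors $x_k/\theta^k$ are bounded, so (1) implies $\lambda^*\le\theta^{1/m}$. Applying (11) to the Perron vector of $f$ shows that $\lambda_f$ solves
$$\rho\lambda^{-p}+(1-\rho)\theta\lambda^{-m}=1.$$
The left side decreases in $\lambda$, and it exceeds $1$ at $\lambda=\theta^{1/m}$ because $\theta<1$. Hence $\lambda_f>\theta^{1/m}\ge\lambda^*$. This proves Theorem 3. ∎

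*Proof of Corollary 4.* Let $p$ be the smallest prime that does not divide $m(m-1)$. Then $p\ge3$. By Chebyshev's estimate, the product of the primes below $p$ is exponential in $p$, so $p=O(\log m)$.

If $p<m$, Theorem 3 gives an example with $m+p$ states. Otherwise, Theorem 2(a) with the list $(m,m)$ gives one with $2m\le m+p$ states. If $m\equiv2\pmod3$, then $p=3$. Duplicating states until there are $n$ of them proves both claims. ∎

## 6. Conclusion

When every policy is irreducible and aperiodic, the convergence theorem of Murthy et al. (2023) holds without the aperiodicity transformation as soon as evaluations of depth $n$ recur with bounded gaps. No smaller depth has this property.

Two gaps remain. For constant depths, some values in the range $n-O(\log n)\le m\le n-2$ are undecided, although the largest failing depth is determined to within three. For occasional deep evaluations, our two bounds differ by $n+1$. It would also be interesting to know whether some bounded random schedule, such as independent depths in $\{2,3\}$, converges on every MDP satisfying Assumption 1.
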